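# Locating the neurons of minimal norm networks in reproducing kernel Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reproducing kernel Banach spaces that Bartolucci, De Vito, Rosasco and Vigogna associate with ReLU type networks depend on a smoothing function, introduced to make an integral converge. We ask where this function allows the neurons of a trained network to lie. In dimension $d\ge2$, we show that every bias of every minimizer is bounded by a number $R(N)$ that depends on the sample size $N$, but not on the inputs, the labels or the loss. We determine the order of $R(N)$ for all smoothing functions with power decay, in all dimensions and for all truncated power activations. For the ReLU with smoothing function $1/(1+t^2)$, the order is $N$ if $d\ge3$ and $N(\log N)^{1/4}$ if $d=2$, while no bound holds if $d=1$. The proof rests on a sharp estimate for the height of an isolated peak of a network with $N$ neurons.

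## 1. Introduction

Training a wide neural network with a norm penalty selects a few neurons out of a continuum of candidates. With one hidden layer, this selection can be studied by convex analysis, since the network depends linearly on a measure over the neurons [1]. Bartolucci, De Vito, Rosasco and Vigogna [4] cast this model in the language of reproducing kernel Banach spaces (RKBS). For the ReLU and its powers, they build a space from the neurons $\sigma(n\cdot x-t)$, where $n$ is a unit vector and the bias $t$ is any real number. Extending [16, 17], they describe its norm through the Radon transform, and they prove that $N$ samples admit a minimizer with at most $N$ neurons.

To accommodate unbounded biases, the construction in [4] multiplies each neuron by a decaying *smoothing function* $\beta(n,t)$. This function does not show in the form of the solutions, because it can be absorbed in the coefficients. The later work [3] points out that its role is not fully understood. Here we study one aspect of this role. The representer theorem says how many neurons are needed. We ask *how far from the origin their hyperplanes can be*.

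One expects the answer to be "as far as the data", and in dimension one this is correct. Our first contribution is to show that it is wrong in every higher dimension. For each smoothing function there is a finite radius $R(N)$ such that all neurons of all minimizers satisfy $|t|\le R(N)$, however the $N$ samples are chosen. We find the order of this radius whenever $\beta$ decays like a power. For the ReLU and the smoothing function $1/(1+t^2)$ proposed in [4], the result is

$$
R(N)\asymp N(\log N)^{1/4}\quad (d=2),\qquad\qquad R(N)\asymp N\quad(d\ge3).
$$

Among all dimensions and decay rates, this planar example is the only ReLU case with a logarithm. The logarithm comes from a construction of Kahane in the theory of singular measures.

A second line of investigation concerns the localization of shallow networks. By duality, a training set of size $N$ defines a network of width $N$ on the parameter space, and a remote neuron corresponds to a high, narrow peak of this network. It is classical that a nonzero finite network in several variables cannot have compact support. Our second contribution is a sharp quantitative form of this fact: we determine how high a peak can be, given the width of the network and its decay away from the peak.

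Section 2 recalls the setting of [4] and the duality that we use. Section 3 states the main results and compares them with earlier work. In Section 4 we derive upper estimates by Radon inversion, and in Section 5 we construct extremal measures. Section 6 assembles the proofs of the main results. Appendix A contains a quadrature estimate.

**Notation.** We write $|x|$ for the Euclidean norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $U(x,L)$ for the closed ball of center $x$ and radius $L$. We set $D=d-1$ and split $a\in\mathbb R^d$ as $(a',a_d)\in\mathbb R^D\times\mathbb R$. The Fourier transform is $\widehat F(\xi)=\int F(x)e^{-ix\cdot\xi}dx$. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the dimension, the activation, the smoothing function or its decay exponent, and the order of the derivative being estimated. They never depend on $N$, the data or the network.

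## 2. Background: learning with ReLU RKBS

### 2.1. Networks parametrized by measures

Fix an integer $m\ge2$, and set

$$
k=m-1,\qquad \sigma(s)=\frac{\max\{0,s\}^k}{k!},\qquad \Xi=S^{d-1}\times\mathbb R .
$$

The ReLU corresponds to $m=2$. As in [4, Section 4.1], a *smoothing function* is a continuous $\beta:\Xi\to(0,\infty)$ such that $\beta(-n,-t)=\beta(n,t)$ and

$$
\lim_{|t|\to\infty}|t|^k\sup_n\beta(n,t)=0. \tag{2.1}
$$

The example given there is $\beta(n,t)=1/(1+|t|^m)$. The RKBS $\mathcal B_m$ consists of the functions

$$
f_\mu(x)=\int_\Xi\sigma(n\cdot x-t)\beta(n,t)\,d\mu(n,t),
$$

where $\mu$ is a bounded real measure. Its norm is $\|f\|_{\mathcal B_m}=\inf\{\|\mu\|_{\rm TV}:f_\mu=f\}$. By (2.1) the integrand belongs to $C_0(\Xi)$, so the infimum is attained by weak$^*$ compactness. Hence, for samples $(x_i,y_i)$ and a loss $\mathcal L$, the minimizers of the regularized empirical risk on $\mathcal B_m$ are the functions $f_\mu$ with $\mu$ a solution of

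$$
\min_\mu\ \frac1N\sum_{i=1}^N\mathcal L(y_i,f_\mu(x_i))+\|\mu\|_{\rm TV}. \tag{2.2}
$$

A regularization parameter can be absorbed in $\mathcal L$.

**Definition 2.1.** A measure $\mu$ is *minimal* for $x_1,\dots,x_N$ if $\|\mu\|_{\rm TV}\le\|\mu'\|_{\rm TV}$ whenever $f_{\mu'}(x_i)=f_\mu(x_i)$ for all $i$. We set

$$
R(N)=\sup\{|t| : (n,t)\in\operatorname{supp}\mu,\ \mu\text{ is minimal for some }x_1,\dots,x_N\in\mathbb R^d\}.
$$

Every solution of (2.2) is minimal, whatever the loss.

### 2.2. Dual certificates

Minimal measures are described by the functions

$$
\eta(n,t)=\sum_{i=1}^Nc_i\,\sigma(n\cdot x_i-t),\qquad c\in\mathbb R^N. \tag{2.3}
$$

The next lemma is standard in total variation regularization (see for instance [10]). We include its short proof.

**Lemma 2.2.** *Fix $x_1,\dots,x_N\in\mathbb R^d$.*

(i) *If $\mu\neq0$ is minimal, there is an $\eta$ as in (2.3) such that $\beta|\eta|\le1$ on $\Xi$, with equality on $\operatorname{supp}\mu$.*

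(ii) *Let $\eta\not\equiv0$ be as in (2.3). There are labels for which (2.2), with the square loss, has solutions, and each solution is a nonzero measure supported where $\beta|\eta|$ attains its maximum.*

*Proof.* The functions $\beta\eta$ form a finite-dimensional subspace $V\subset C_0(\Xi)$. By the Hahn–Banach and Riesz theorems, the functional $\mu|_V$ extends to a measure with the same norm. If $\mu$ is minimal, this norm is therefore $\|\mu\|_{\rm TV}$. Hence $\int\beta\eta\,d\mu=\|\mu\|_{\rm TV}$ for some $\eta$ with $\beta|\eta|\le1$, which proves (i).

For (ii), normalize $c$ so that $\max\beta|\eta|=(\beta\eta)(\theta)=1$ for some $\theta\in\Xi$. Set $y_i=f_{\delta_\theta}(x_i)+Nc_i/2$. With $\epsilon_i=f_\mu(x_i)-f_{\delta_\theta}(x_i)$, the objective equals

$$
\frac N4|c|^2+1+\frac{|\epsilon|^2}N+\Big(\|\mu\|_{\rm TV}-\int\beta\eta\,d\mu\Big).
$$

The last two terms are nonnegative and vanish at $\delta_\theta$. Thus $\delta_\theta$ is a solution, and every solution satisfies $\|\mu\|_{\rm TV}=\int\beta\eta\,d\mu=1$. ∎

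## 3. Localization of the minimizers

### 3.1. A radius independent of the data

By a *network of width $N$* we mean a function

$$
g(a)=c_0+\sum_{i=1}^Nc_i\,\sigma(u_i\cdot a+p_i),\qquad a\in\mathbb R^d, \tag{3.1}
$$

with $u_i\in S^{d-1}$ and arbitrary real $c_i,p_i$.

Let $\mu$ be minimal, let $(n,t)\in\operatorname{supp}\mu$ with $|t|\ge1$, and take the coefficients given by Lemma 2.2(i). By homogeneity of $\sigma$, the function

$$
g(a)=\sum_{i=1}^Nc_i\,\sigma(x_i\cdot a-\operatorname{sgn}t)
$$

is a network of width $N$, and

$$
|g(a)|\le\frac{|a|^k}{\beta(a/|a|,\operatorname{sgn}t/|a|)}\quad(a\ne0),\qquad\text{with equality at }a=\frac n{|t|}. \tag{3.2}
$$

Thus a large bias forces a high peak of $g$ near the origin. A classical finite difference argument for ridge functions (see [18]) already limits such peaks.

**Proposition 3.1.** *Let $d\ge2$, let $\beta$ be any smoothing function, and set $\ell=\lceil N/(d-1)\rceil$. If $(n,t)$ lies in the support of a minimal measure for $N$ points and $|t|\ge1$, then*

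$$
|t|^k\beta(n,t)\ge2^{-\ell}\,3^{-k(\ell+1)}\min_{S^{d-1}\times[-1,1]}\beta .
$$

*In particular, $R(N)<\infty$.*

*Proof.* Split the inputs into $\ell$ groups of at most $d-1$ points. For $j=1,\dots,\ell$, choose a vector $h_j$ of length $3^j$ orthogonal to the $j$-th group. The mixed difference with steps $h_1,\dots,h_\ell$ annihilates $g$. So, for $a=n/|t|$,

$$
\sum_{I\subset\{1,\dots,\ell\}}(-1)^{\#I}\,g\Big(a+\sum_{j\in I}h_j\Big)=0.
$$

For $I\ne\emptyset$ the argument of $g$ has norm between $1$ and $3^{\ell+1}$. The inequality now follows from (3.2), and the last claim from (2.1). ∎

**Remark 3.2.** Both $d\ge2$ and (2.1) are needed. If $d=1$, take the inputs $T,T+1,\dots,T+m$ with $T>0$, and the coefficients of an $m$-th difference. Then $\eta\not\equiv0$ is supported in $T\le|t|\le T+m$, so $R(m+1)=\infty$ by Lemma 2.2(ii).

In any dimension, the weight $\beta=\langle t\rangle^{-k}$ just fails (2.1). For a single input $x\neq0$, the function $\beta(n,t)\sigma(n\cdot x-t)$ is then maximal only at $(x,-1)/|x|$. The Dirac measure at this point is minimal, and its bias is unbounded as $x\to0$.

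### 3.2. The sharp radius

From now on $d\ge2$, and

$$
\beta(n,t)\asymp(1+|t|)^{-r}\qquad\text{for some } r>m-1. \tag{3.3}
$$

These are all the power rates allowed by (2.1).

**Theorem 3.3.** *Assume (3.3). For all sufficiently large $N$,*

$$
R(N)\asymp
\begin{cases}
\max\Big\{N^{\frac1{r-m+1}},\ N^{\frac{d+2m-2}{2r(d-1)}}\Big\} & \text{if }(d,r)\ne(2,m),\\[2mm]
N(\log N)^{\frac{m-1}{2m}} & \text{if }(d,r)=(2,m).
\end{cases}
$$

*Moreover, there are $N$ samples for which every solution of (2.2), with the square loss, is nonzero and supported where $|t|\asymp R(N)$.*

We deduce this from a statement about finite networks alone. Set

$$
\gamma=r-k,\qquad \kappa=\frac{d+2k}{2D},\qquad \Phi_0(N)=\max\{N,N^{\kappa\gamma/r}\}.
$$

We call $(d,\gamma)=(2,1)$ the *exceptional case*; there $\Phi_0(N)=N$. Let $\Phi(N)=N(\log N)^{k/(2m)}$ in the exceptional case, and $\Phi=\Phi_0$ otherwise. Theorem 3.3 then reads $R(N)\asymp\Phi(N)^{1/\gamma}$.

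**Theorem 3.4.** *Let $\gamma>0$ and $N\ge2$. If a network $g$ of width $N$ satisfies*

$$
|g(a)|\le|a|^k+|a|^{-\gamma}\qquad(a\neq0), \tag{3.4}
$$

*then $\max_{|a|\le1}|g(a)|\lesssim\Phi(N)$. For all sufficiently large $N$, some such network has $g(0)\gtrsim\Phi(N)$.*

**Corollary 3.5.** *Let $\beta=1/(1+|t|^m)$ and $d\ge3$. Then $R(N)\asymp N$ for large $N$. The upper bound $R(N)\le C_mN$ holds for all $N\ge2$, with a constant independent of $d$.*

The proofs are in Section 6. We first comment on the statements.

For the ReLU, the radius has the following orders.

| Dimension | Decay rate | Order of $R(N)$ |
|---|---|---|
| $d=2$ | $1<r<2$ | $N^{1/(r-1)}$ |
| $d=2$ | $r=2$ | $N(\log N)^{1/4}$ |
| $d=2$ | $r>2$ | $N^{2/r}$ |
| $d=3$ | $1<r\le5$ | $N^{1/(r-1)}$ |
| $d=3$ | $r>5$ | $N^{5/(4r)}$ |
| $d\ge4$ | $r>1$ | $N^{1/(r-1)}$ |

In general, the second power in Theorem 3.3 is the larger one exactly when $(2m-d)\gamma>2(d-1)(m-1)$. This never happens if $d\ge2m$.

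**Remark 3.6 (Compact parameter spaces).** The solutions of (2.2) are unchanged if $\Xi$ is replaced by the compact set $S^{d-1}\times[-R(N),R(N)]$, whenever (2.2) has a solution. This set can be fixed before seeing the data.

The bound also constrains the minimizing function itself. By [4, Theorem 4.1], $f_\mu$ determines $\mu+(-1)^m\mu^\vee$, where $\mu^\vee$ is the reflection of $\mu$. Hence a single neuron with $|t|>R(N)$ is not a minimizer for any training set of size $N$.

**Remark 3.7 (Uncentered data).** Suppose that the inputs lie in $U(x_0,1)$, with $|x_0|$ much larger than $R(N)$. Every selected hyperplane that meets this ball satisfies $|n\cdot x_0|\le R(N)+1$. Its normal is thus almost orthogonal to $x_0$, whatever the labels. So the smoothing function restricts the directions of the neurons as well as their biases.

### 3.3. Discussion: relation to earlier work

The closest works are [4] and [3]. The representer theorem [4, Corollary 4.3] bounds the number of neurons of some minimizer, and gives no information on their position. In [3] the weight is reinterpreted as a moment of the measure, which leads to power weights as in (3.3) and to conditions for the existence of minimizers.

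The effect of the borderline weight $\langle t\rangle^{-1}$ on univariate ReLU interpolation is analyzed in [5]. Weighted variation spaces on bounded domains are studied in [9, 12]. Dual certificates are used in [7, 8] to bound the number of neurons. To our knowledge, no bound on the biases that is uniform over all data has appeared before, even in the qualitative form of Proposition 3.1.

Obstructions to localization by shallow networks go back at least to [6]. The norm needed to represent localized functions is studied in [16, 20]. Theorem 3.4 concerns the width, and assumes nothing about the coefficients or the separation of the neurons.

Several of our tools are borrowed. The Cauchy–Schwarz step in Lemma 4.2 is the one behind the embedding of Sobolev spaces into variation spaces [14]. Placing bumps in empty cubes, as in Lemma 4.3, is Bakhvalov's method from numerical integration [2]. The martingale in Section 5.3 is Kahane's [11]. Appendix A adapts the discrepancy argument of Matoušek [15] and Siegel [19].

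We do not determine the optimal dependence of the constants on $d$, nor the typical radius for random samples.

## 4. Radon estimates for finite networks

Let $N\ge2$ and $M=\lceil\gamma\rceil$. Set $E=\sqrt{\log 2N}$ in the exceptional case, and $E=1$ otherwise. Throughout this section, $g$ is a network (3.1) satisfying

$$
|g(a)|\le|a|^k+E^{-1}|a|^{-\gamma}\qquad(a\ne0). \tag{4.1}
$$

**Proposition 4.1.** *Under (4.1), $|g(0)|\lesssim\Phi_0(N)$.*

We will split $g(0)$ into contributions from boxes in the space of hyperplanes, and estimate each box by Radon inversion. It is convenient to use

$$
\tilde\sigma(s)=\sigma(s)-\frac{s^k}{2\,k!},\qquad \tilde\sigma(-s)=(-1)^m\tilde\sigma(s),\qquad \tilde\sigma^{(m)}=\delta_0 .
$$

For the indices with $u_{id}\ne0$, put

$$
v_i=\frac{u_i'}{u_{id}},\qquad z_i=\frac{p_i}{u_{id}},\qquad c_i'=(\operatorname{sgn}u_{id})^m|u_{id}|^kc_i .
$$

Sums and counts involving these quantities run over these indices only. Then

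$$
g(a)=\sum_ic_i'\,\tilde\sigma(v_i\cdot a'+a_d+z_i)+P(a), \tag{4.2}
$$

where $P(a',\cdot)$ is a polynomial of degree at most $k$ for each $a'$. We also fix $b=2\sqrt d$.

### 4.1. A single box

**Lemma 4.2.** *Let $1\le K\le2N$. Let $F\in C^\infty(\mathbb R^D\times\mathbb R)$ be supported in $\{|v|\le3,\ |z|\le b\}$, with $|\partial_v^\alpha\partial_z^jF|\lesssim K^{|\alpha|}$ for all $\alpha,j$. Assume one of the following:*

(i) *$\gamma<D$ and $K=1$;*

(ii) *$\gamma\ge D$ and $\int v^\alpha F(v,z)\,dv=0$ for all $z$ and all $|\alpha|<M$.*

*Then, for $|v_0|\le b+3$, $L\ge1$ and $0<A\le1/L$,*

$$
\Big|A^k\sum_ic_i'\,F\Big(\frac{v_i-v_0}{AL},\frac{z_i}A\Big)\Big|\lesssim L^{-k}K^{D\kappa}+L^\gamma . \tag{4.3}
$$

*Proof.* Write $\tilde v_i=(v_i-v_0)/(AL)$ and $\tilde z_i=z_i/A$. For $w\in\mathbb R^D$ and $s\in\mathbb R$, let

$$
\tilde g(w,s)=g\big(w/L,\ As-w\cdot v_0/L\big).
$$

By (4.2), this equals $A^k\sum_ic_i'\tilde\sigma(w\cdot\tilde v_i+\tilde z_i+s)$ up to a polynomial in $s$ of degree at most $k$. By (4.1) and $A\le1/L$,

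$$
|\tilde g(w,s)|\lesssim L^{-k}(|w|+|s|)^k+E^{-1}L^\gamma|w|^{-\gamma}. \tag{4.4}
$$

We first decompose $F$ into ridge functions. Fourier inversion, with the frequency written as $(\tau w,\tau)$, gives the absolutely convergent representation

$$
F(v,z)=\int_{\mathbb R^D}h_w(w\cdot v+z)\,dw,\qquad
h_w(s)=(2\pi)^{-d}\int_{\mathbb R}\widehat F(\tau w,\tau)|\tau|^De^{i\tau s}d\tau .
$$

The function $\tau\mapsto\widehat F(\tau w,\tau)$ is the Fourier transform of $F_w(s)=\int F(v,s-w\cdot v)\,dv$. This function is smooth and supported in $|s|\le s_w:=(b+3)\langle w\rangle$. Up to a constant, $h_w$ is $F_w^{(D)}$ if $D$ is even, and the Hilbert transform of $F_w^{(D)}$ if $D$ is odd. In both cases $h_w^{(j)}(s)=O(|s|^{-d-j})$ at infinity, for fixed $w$. We may therefore integrate by parts $m$ times in $s$, and obtain

$$
A^k\sum_ic_i'F(\tilde v_i,\tilde z_i)=\int_{\mathbb R^D}\Big(\int_{\mathbb R}\tilde g(w,-s)\,h_w^{(m)}(s)\,ds\Big)dw . \tag{4.5}
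$$

Let $e(w)=\|h_w^{(m)}\|_2$. We claim that

$$
\int_{\mathbb R}\big(1+|s|/\langle w\rangle\big)^k\,|h_w^{(m)}(s)|\,ds\lesssim\langle w\rangle^{1/2}e(w). \tag{4.6}
$$

On $|s|\le2s_w$ this is the Cauchy–Schwarz inequality. For even $D$ there is no other contribution. For odd $D$, we use that $F_w^{(D+m)}$ is orthogonal to the polynomials of degree less than $m$. Expanding the kernel of the Hilbert transform gives, for $|s|\ge2s_w$,

$$
|h_w^{(m)}(s)|\lesssim\|F_w^{(D+m)}\|_1\,s_w^m|s|^{-m-1}\lesssim e(w)\,s_w^{m+1/2}|s|^{-m-1}.
$$

Since $k=m-1$, integration proves (4.6).

By (4.4)–(4.6), the left-hand side of (4.3) is at most a constant times

$$
\int_{\mathbb R^D}\big(L^{-k}\langle w\rangle^k+E^{-1}L^\gamma|w|^{-\gamma}\big)\langle w\rangle^{1/2}e(w)\,dw. \tag{4.7}
$$

By Plancherel's theorem, $e(w)^2$ is a constant multiple of $\int|\tau|^{2D+2m}|\widehat F(\tau w,\tau)|^2d\tau$.

Consider first $|w|\le1$. For every $j$ we have $|\widehat F(\xi,\tau)|\lesssim\langle\tau\rangle^{-j}$, so $e(w)\lesssim1$. In case (ii), the vanishing moments give $|\widehat F(\xi,\tau)|\lesssim|\xi|^M\langle\tau\rangle^{-j}$, so $e(w)\lesssim|w|^M$. In either case this region contributes $O(L^\gamma)$ to (4.7).

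For the remaining region, the substitution $\xi=\tau w$ and the derivative bounds give

$$
\int e(w)^2dw\asymp\iint|\tau|^{D+2m}|\widehat F|^2\lesssim1,\qquad
\int|w|^{D+2m}e(w)^2dw\asymp\iint|\xi|^{D+2m}|\widehat F|^2\lesssim K^{D+2m}.
$$

Hence, for $\epsilon\in\{k,-\gamma\}$, the Cauchy–Schwarz inequality yields

$$
\int_{|w|\ge1}|w|^{\epsilon+1/2}e(w)\,dw\lesssim\Big(\int_1^\infty\rho^{2\epsilon+d-1}(1+\rho/K)^{-D-2m}d\rho\Big)^{1/2}.
$$

For $\epsilon=k$ the right-hand side is $O(K^{k+d/2})=O(K^{D\kappa})$. For $\epsilon=-\gamma$ it is $O(1)$ if $K=1$ or $2\gamma>d$. In case (ii) we have $2\gamma\ge2d-2\ge d$, and $2\gamma=d$ only in the exceptional case. There the right-hand side is $O(\sqrt{1+\log K})=O(E)$. Inserting these bounds in (4.7) proves the lemma. ∎

### 4.2. A single scale

The vanishing moments in Lemma 4.2(ii) can be arranged by changing $F$ away from the neurons.

**Lemma 4.3.** *Let $Q\subset U(0,1)\subset\mathbb R^D$ be finite and nonempty, and set $K=\lceil(2\#Q)^{1/D}\rceil$. There are smooth functions $\zeta_\alpha$, $|\alpha|<M$, supported in $U(0,1)$ and vanishing on $Q$, such that*

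$$
\int v^{\alpha'}\zeta_\alpha(v)\,dv=\delta_{\alpha\alpha'}\qquad(|\alpha'|<M).
$$

*Their derivatives of order $j\ge0$ are $O(K^j)$.*

*Proof.* Divide a fixed cube contained in $U(0,1)$ into $K^D$ equal cubes. At least half of them have no point of $Q$ in their interior. In each of these place a rescaled copy of a fixed bump with values in $[0,1]$, and let $\zeta$ be the sum. Then $0\le\zeta\le1$ and $\int\zeta\ge c>0$, and the derivatives of order $j$ of $\zeta$ are $O(K^j)$.

The functions on the fixed cube with values in $[0,1]$ and integral at least $c$ form a weak$^*$ compact set. For each of them, the Gram matrix $(\int v^{\alpha+\alpha'}\zeta)_{|\alpha|,|\alpha'|<M}$ is positive definite. The inverse matrices are therefore uniformly bounded. We take $\zeta_\alpha=P_\alpha\zeta$, where the coefficients of the polynomials $P_\alpha$ are the rows of the inverse. ∎

**Lemma 4.4.** *Fix a compact set $Z\subset[-b,b]$ and a smooth function $H$ supported in $U(0,b)\times Z$. Let $0<A\le N^{-\kappa/r}$, and let $N'$ be the number of indices with $z_i/A\in Z$. Then*

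$$
\Big|A^k\sum_ic_i'H(v_i,z_i/A)\Big|\lesssim\frac{N'}N\,\Phi_0(N),
$$

*with a constant that may also depend on $H$.*

*Proof.* We may assume $N'\geq1$. Let $Q=\{v_i/A: z_i/A\in Z\}$. For $q\in Q$, let $L(q)$ be the largest $L\ge1$ such that

$$
\#\big(Q\cap U(q,L)\big)\ge L^{r/\kappa}.
$$

The set of such $L$ is compact and contains $1$. Moreover $L(q)\le N^{\kappa/r}\le1/A$.

Select $q_1,q_2,\dots$ as follows, writing $L_l=L(q_l)$. The point $q_l$ maximizes $L(q)$ among the points of $Q$ outside $\bigcup_{j<l}U(q_j,2L_j)$, and we stop when no point is left. The radii are nonincreasing and the balls $U(q_l,L_l)$ are disjoint. Hence $\sum_lL_l^{r/\kappa}\le N'$. Since $L_l\ge1$, it follows that

$$
\sum_lL_l^\gamma\le\Phi_0(N')\le\frac{N'}N\,\Phi_0(N). \tag{4.8}
$$

Take a smooth $\phi$ with values in $[0,1]$, equal to $1$ on $U(0,2)$ and supported in $U(0,3)$. Define

$$
\phi_l(q)=\phi\Big(\frac{q-q_l}{L_l}\Big),\qquad \chi_l=\phi_l\prod_{j<l}(1-\phi_j).
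$$

Then $\sum_l\chi_l=1$ on $Q$. By disjointness of the balls, any point lies in the support of $O(1)$ functions $\phi_j$ whose radii belong to a given dyadic range. Summing over these ranges gives $\sum_{j\le l}|\partial^\alpha\phi_j|\lesssim L_l^{-|\alpha|}$ for $\alpha\ne0$. By the Leibniz rule, $|\partial^\alpha\chi_l|\lesssim L_l^{-|\alpha|}$. As $AL_l\le1$, the functions

$$
F_l(v,z)=\chi_l(q_l+L_lv)\,H(Aq_l+AL_lv,z)
$$

have uniformly bounded derivatives of every order. They are supported in $U(0,3)\times Z$, and $F_l=0$ unless $|Aq_l|\le b+3$. For every $i$,

$$
H(v_i,z_i/A)=\sum_lF_l\Big(\frac{v_i-Aq_l}{AL_l},\frac{z_i}A\Big). \tag{4.9}
$$

By (4.8), it suffices to show that the $l$-th term contributes $O(L_l^\gamma)$. If $\gamma<D$, this is Lemma 4.2(i).

If $\gamma\ge D$, apply Lemma 4.3 to $Q_l=U(0,1)\cap L_l^{-1}(Q-q_l)$. By maximality of $L(q_l)$ we have $\#Q_l<(2L_l)^{r/\kappa}$. Thus $K^{D\kappa}\lesssim L_l^r$, and also $K\le2N$. Replace $F_l$ by

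$$
F_l(v,z)-\sum_{|\alpha|<M}\zeta_\alpha(v)\int\bar v^\alpha F_l(\bar v,z)\,d\bar v .
$$

The values in (4.9) do not change. Indeed, the functions $\zeta_\alpha$ vanish at the relevant point when $z_i/A\in Z$, and the integrals vanish otherwise. Lemma 4.2(ii) now bounds the contribution by a constant times $L_l^{r-k}+L_l^\gamma=2L_l^\gamma$. ∎

### 4.3. Summing over the scales

*Proof of Proposition 4.1.* Fix a smooth radial function $\Gamma$, supported in $1/2\le|a|\le1$, with $\int\Gamma=1$ and $\int|a|^{2j}\Gamma=0$ for $1\le j\le k/2$. Integration against $\Gamma$ evaluates polynomials of degree at most $k$ at the origin. The function

$$
S(p)=\int\tilde\sigma(u\cdot a+p)\Gamma(a)\,da
$$

is smooth, does not depend on $u\in S^{d-1}$, and equals $\tilde\sigma(p)$ for $|p|\ge1$. With $\lambda=N^{-\kappa/r}$,

$$
g(0)=\int g(\lambda a)\Gamma(a)\,da+\lambda^k\sum_{i=1}^Nc_i(\tilde\sigma-S)(p_i/\lambda). \tag{4.10}
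$$

By (4.1), the integral is $O(\lambda^{-\gamma})=O(\Phi_0(N))$.

Let $\varphi$ be smooth and even, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Put

$$
T_*=(1-\varphi)\tilde\sigma-S,\qquad T_0(p)=(\varphi(p)-\varphi(2p))\,\tilde\sigma(p).
$$

Both functions are smooth, are supported in $[-1,1]$, and have the parity of $\tilde\sigma$. Furthermore $T_0(p)=0$ for $|p|<1/4$, and

$$
(\tilde\sigma-S)(p)=T_*(p)+\sum_{j\ge0}2^{-jk}T_0(2^jp).
$$

Take a partition of unity $\omega_1,\dots,\omega_d$ on $S^{d-1}$ by smooth even functions, with $\omega_l$ supported where the $l$-th coordinate has modulus at least $1/b$. Insert it in the sum in (4.10). By symmetry it is enough to treat $\omega_d$. For $\bullet\in\{*,0\}$, let

$$
H_\bullet(v,z)=\omega_d\Big(\frac{(v,1)}{\langle v\rangle}\Big)\langle v\rangle^k\,T_\bullet\Big(\frac z{\langle v\rangle}\Big).
$$

Since $|u_{id}|=\langle v_i\rangle^{-1}$, parity gives $c_i\,\omega_d(u_i)T_\bullet(p_i/A)=c_i'H_\bullet(v_i,z_i/A)$. With $A_j=2^{-j}\lambda$, the quantity to be estimated is therefore

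$$
\lambda^k\sum_ic_i'H_*(v_i,z_i/\lambda)+\sum_{j\ge0}A_j^k\sum_ic_i'H_0(v_i,z_i/A_j).
$$

Lemma 4.4 with $Z=[-b,b]$ bounds the first term by $O(\Phi_0(N))$. For the other terms we take $Z=\{1/4\le|z|\le b\}$. Each index $i$ satisfies $z_i/A_j\in Z$ for $O(1)$ values of $j$. So the corresponding numbers $N'$ add up to $O(N)$, and the total is again $O(\Phi_0(N))$. ∎

## 5. Extremal measures

Let $J=m+M$, and consider the spline

$$
B(s)=\sum_{l=0}^J(-1)^l\binom Jl\sigma(s+1-l).
$$

It is an $M$-th difference of a cardinal B-spline, hence the $M$-th derivative of a compactly supported function. It is Lipschitz and supported in $[-1,J-1]$, with $\int B=0$ and $B(0)=1/k!$. For a finite measure or an integrable function $\nu$ on $\mathbb R^D$, set

$$
\mathcal T\nu(w,s)=\int B(w\cdot v+s)\,d\nu(v).
$$

**Proposition 5.1.** *For all sufficiently large $N$, there is a positive measure $\nu$ on $\mathbb R^D$, supported on at most $N$ points, such that $\nu(\mathbb R^D)\gtrsim\Phi(N)$ and*

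$$
|\mathcal T\nu(w,s)|\lesssim|w|^k+|w|^{-\gamma}\qquad(w\ne0,\ s\in\mathbb R). \tag{5.1}
$$

The proof consists of three constructions, one for each expression in the definition of $\Phi$.

### 5.1. Scattered points: mass $N$

Choose $N$ points, no $D+1$ of which lie on an affine hyperplane. After a large enough dilation, every slab of width $JN^{1/\gamma}$ contains at most $D$ of them. Let $\nu$ be their counting measure. If $|w|\ge N^{-1/\gamma}$, then $|\mathcal T\nu|\le D\|B\|_\infty$. Otherwise $|\mathcal T\nu|\le N\|B\|_\infty\le\|B\|_\infty|w|^{-\gamma}$. This proves (5.1), whose right-hand side is at least $1$.

### 5.2. A smooth density: mass $N^{\kappa\gamma/r}$

Fix a smooth probability density $\varrho$ supported in $(0,1)^D$. Integrating by parts $M$ times in the direction of $w$ gives

$$
|\mathcal T\varrho(w,s)|\lesssim\min\{1,|w|^{-M}\}\le|w|^{-\gamma}.
$$

Lemma A.2 provides a probability measure $\nu_N$ on at most $N$ points with $|\mathcal T\nu_N-\mathcal T\varrho|\lesssim N^{-\kappa}|w|^k$. Put $L=N^{\kappa/r}$, and let $\nu$ be $L^\gamma$ times the image of $\nu_N$ under $v\mapsto Lv$. Its mass is $N^{\kappa\gamma/r}$, and

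$$
|\mathcal T\nu(w,s)|\lesssim L^\gamma\big(|Lw|^{-\gamma}+N^{-\kappa}|Lw|^k\big)=|w|^{-\gamma}+|w|^k .
$$

### 5.3. Kahane's martingale: mass $N(\log N)^{k/(2m)}$

Here $D=\gamma=1$. For an integer $\ell\ge1$, put $L=4^\ell$ and $\varrho_0=\mathbf 1_{[0,L)}$. We define $\varrho_1,\dots,\varrho_\ell$ so that $\varrho_j$ is constant on the intervals of the grid $4^{\ell-j}\mathbb Z$. If $\varrho_j$ has the value $h\ge1$ on such an interval, then $\varrho_{j+1}$ takes the values

$$
h-1,\quad h+1,\quad h+1,\quad h-1
$$

on its four quarters. Where $\varrho_j=0$, we set $\varrho_{j+1}=0$. By induction, $\int\varrho_j=L$, and the values of $\varrho_j$ on adjacent grid intervals differ by at most $2$.

With respect to normalized length on $[0,L)$, the sequence $(\varrho_j)$ is a simple random walk started at $1$ and stopped at $0$. The reflection principle gives

$$
|\{\varrho_\ell>0\}|=L\,2^{-\ell}\binom{\ell}{\lfloor\ell/2\rfloor}\le L\,\ell^{-1/2}. \tag{5.2}
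$$

We first show that $|\mathcal T\varrho_\ell(w,s)|\lesssim1/|w|$. For $|w|\le1/L$ this follows from $\int\varrho_\ell=L$. Otherwise, let $j\le\ell$ be the largest index with $4^{\ell-j}\ge1/|w|$. On the interval of length $J/|w|$ that supports $v\mapsto B(wv+s)$, the oscillation of $\varrho_j$ is $O(1)$. Since $\int B=0$, we get $|\mathcal T\varrho_j|\lesssim1/|w|$.

For $j\le i<\ell$, the difference $\varrho_{i+1}-\varrho_i$ has a primitive bounded by $4^{\ell-i}$. As $B$ has bounded variation, $|\mathcal T(\varrho_{i+1}-\varrho_i)|\lesssim4^{\ell-i}$. If there are any such terms, then $4^{\ell-j}<4/|w|$, so their sum is $O(1/|w|)$, as required.

Next we discretize. Divide each unit grid interval on which $\varrho_\ell=h\ge1$ into $\lceil h^{1/m}\rceil$ equal pieces. On each piece, replace $\varrho_\ell\,dv$ by its $m$-point Gauss rule, and call the resulting positive measure $\nu$. It has mass $L$.

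The rule integrates $\sigma(wv+s)$ exactly on every piece, except possibly the one containing the zero of $wv+s$ in its interior. This piece has length $\delta\le h^{-1/m}$, so the error is at most $h\delta(|w|\delta)^k\le|w|^k$. Hence $|\mathcal T\nu-\mathcal T\varrho_\ell|\lesssim|w|^k$, and (5.1) holds.

By Hölder's inequality and (5.2), the number of atoms of $\nu$ is at most

$$
2m\int\varrho_\ell^{1/m}\le2m\,L^{1/m}(L\ell^{-1/2})^{k/m}=2m\,4^\ell\,\ell^{-k/(2m)} .
$$

Take the largest $\ell$ for which this is at most $N$. Then $\ell\asymp\log N$ and $L\asymp N(\log N)^{k/(2m)}$. This completes the proof of Proposition 5.1. ∎

## 6. Proofs of Section 3.2

*Proof of Theorem 3.4.* Let $g$ satisfy (3.4), and put $s=E^{1/r}$. The network $s^{-k}g(sa)$ satisfies (4.1). Proposition 4.1 gives

$$
|g(0)|\lesssim E^{k/r}\Phi_0(N)\asymp\Phi(N). \tag{6.1}
$$

Let $a_0$ maximize $|g|$ on the unit ball. We may assume that $a_0\ne0$ and $|g(a_0)|>2\cdot3^\gamma$. Since $|g(a_0)|\le2|a_0|^{-\gamma}$, we then have $|a_0|<1/3$. For $0<|a|\le2|a_0|$, the point $a+a_0$ lies in the unit ball, so

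$$
|g(a+a_0)|\le|g(a_0)|\le2^{1+\gamma}|a|^{-\gamma}.
$$

For $|a|\ge2|a_0|$ we have $|a+a_0|\asymp|a|$. Thus $g(\cdot+a_0)$ satisfies (3.4) up to a constant, and (6.1) gives $|g(a_0)|\lesssim\Phi(N)$.

For the lower bound, apply Proposition 5.1 with $\lfloor N/(J+1)\rfloor$ in place of $N$. For small $A>0$, define

$$
g_A(a)=\mathcal T\nu(a',a_d/A)=A^{-k}\sum_{v,l}\nu(\{v\})(-1)^l\binom Jl\,\sigma\big(Av\cdot a'+a_d+A(1-l)\big). \tag{6.2}
$$

This is a network of width $N$, and $g_A(0)=\nu(\mathbb R^D)/k!\gtrsim\Phi(N)$.

Assume that $A|v|\le1$ on $\operatorname{supp}\nu$. Then $g_A(a)\neq0$ implies $|a_d|\le JA+|a'|$. If in addition $|a'|\ge JA$, then $|a'|\le|a|\le3|a'|$, and (5.1) applies. Otherwise $|a|\le3JA$, and $|g_A(a)|\le\|B\|_\infty\nu(\mathbb R^D)\le|a|^{-\gamma}$ once $A$ is small enough. Hence

$$
|g_A(a)|\lesssim|a|^k+|a|^{-\gamma} \tag{6.3}
$$

for all sufficiently small $A$, with a constant independent of $A$ and $N$. Dividing $g_A$ by this constant gives the required network. ∎

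*Proof of Theorem 3.3.* Let $(n,t)$ lie in the support of a minimal measure, with $|t|\ge1$. By (3.3), the network in (3.2) satisfies

$$
|g(a)|\lesssim|a|^k+|a|^{-\gamma},\qquad |g(n/|t|)|\gtrsim|t|^\gamma .
$$

Theorem 3.4 gives $|t|\lesssim\Phi(N)^{1/\gamma}$.

For the converse we turn (6.2) into a training set. Let $t_0\ge1$, to be chosen below, and let $A<1/t_0$ be small enough for (6.3). For $v\in\operatorname{supp}\nu$ and $0\le l\le J$, put

$$
b_l=\frac1{t_0}+A(l-1)>0,\qquad x_{v,l}=\frac{(Av,1)}{b_l},\qquad c_{v,l}=\Big(\frac{b_l}A\Big)^k\nu(\{v\})(-1)^l\binom Jl .
$$

Add inputs with zero coefficients to reach exactly $N$ points. The function (2.3) becomes

$$
\eta(n,t)=A^{-k}\sum_{v,l}\nu(\{v\})(-1)^l\binom Jl\,\sigma(Av\cdot n'+n_d-tb_l).
$$

With $e_d=(0,\dots,0,1)$, we have $\eta(n,t)=t^kg_A(n/t-e_d/t_0)$ for $t>0$. The sum over $l$ annihilates polynomials of degree at most $k$, so $\sigma$ may be replaced by $\tilde\sigma$. Consequently $|\eta(-n,-t)|=|\eta(n,t)|$.

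If $0<t\le t_0/2$, then $|n/t-e_d/t_0|\asymp1/t$, and (6.3) gives $|\eta(n,t)|\lesssim1+t^r$. By symmetry and continuity,

$$
\beta(n,t)|\eta(n,t)|\le C_1\qquad(|t|\le t_0/2),
$$

with $C_1$ independent of $N$ and $t_0$. On the other hand,

$$
\beta(e_d,t_0)\,\eta(e_d,t_0)=\beta(e_d,t_0)\,t_0^k\,g_A(0)\gtrsim t_0^{-\gamma}\Phi(N).
$$

This exceeds $C_1$ if $t_0=c\,\Phi(N)^{1/\gamma}$ with a small constant $c>0$, and then $t_0\ge1$ for large $N$. So $\beta|\eta|$ attains its maximum only where $|t|>t_0/2$. Lemma 2.2(ii) provides labels for which every solution is nonzero and supported in this region. Together with the upper bound, this proves both claims. ∎

*Proof of Corollary 3.5.* Here $r=m$ and $\gamma=1$. For $d\ge3$ we have $\kappa<m$, so $\Phi(N)=N$, and the first claim follows from Theorem 3.3.

For this $\beta$, inequality (3.2) is exactly (3.4), and $|g(n/|t|)|\ge|t|$. Restrict $g$ to a three-dimensional subspace containing $n$. The restriction is again a network of width $N$. Theorem 3.4 in dimension three gives $|t|\le C_mN$. ∎

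## Appendix A. Quadrature for truncated powers

The rate in Lemma A.2 is that of [15, 19]. We need a version in which the nodes stay in a fixed cube and the estimate holds for all hyperplanes, so we give a proof. It follows the method of those papers, and uses the following partial coloring theorem.

**Theorem A.1** ([13, Theorem 4]). *Let $I$ be a finite set, and let $(\xi_j)$ be a finite or countable family in $\mathbb R^I$. Let $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le\#I/16$. Then there is $\epsilon\in[-1,1]^I$ such that $|\epsilon\cdot\xi_j|\le\lambda_j|\xi_j|$ for all $j$, and $|\epsilon_i|=1$ for at least half of the indices.*

In [13] the family is finite, and the last condition reads $|\epsilon_i|\ge1-\delta$ with $\delta>0$ arbitrarily small. The form above follows by compactness of $[-1,1]^I$.

**Lemma A.2.** *Fix a bounded probability density $\varrho$ on $[0,1)^D$. For all sufficiently large $N$, there is a probability measure $\nu_N$ on at most $N$ points of $[0,1)^D$ such that, for all $w\in\mathbb R^D$ and $s\in\mathbb R$,*

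$$
\Big|\int\sigma(w\cdot v+s)\,d\nu_N(v)-\int\sigma(w\cdot v+s)\varrho(v)\,dv\Big|\lesssim N^{-\kappa}|w|^k .
$$

*Proof.* For $K$ a power of $2$, call a finitely supported probability measure *$K$-exact* if, on each half-open dyadic cube of side $1/K$, it has the same moments as $\varrho$ up to degree $k$. Such measures exist by Carathéodory's theorem, and a $2K$-exact measure is $K$-exact.

All measures below will be $1$-exact. By homogeneity, it is then enough to consider $\sigma_\theta(v)=\sigma(w\cdot v+s)$ with

$$
\theta=(w,s)\in\Omega=S^{D-1}\times[-\sqrt D,\sqrt D].
$$

On these functions, the error of a $K$-exact measure is $O(K^{-k})$, since only cubes meeting the hyperplane $w\cdot v+s=0$ contribute.

*Reduction step.* We claim that there is a constant $C_0$ with the following property. If $\nu=\sum_i\nu_i\delta_{v_i}$ is $K$-exact and has $N'\ge C_0K^D$ atoms, then some $K$-exact $\nu'$ with at most $7N'/8$ atoms satisfies

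$$
\sup_{\theta\in\Omega}\Big|\int\sigma_\theta\,d(\nu'-\nu)\Big|\lesssim (N')^{-1/2}K^{-k-1/2}. \tag{A.1}
$$

Let $I=\{i:\nu_i\le2/N'\}$, so that $\#I\ge N'/2$. For $j\ge0$, take a $2^{-j}/K$-net $\Omega_j$ of $\Omega$ with $O((2^jK)^D)$ elements. Let $\mathcal F_0=\{\sigma_\theta:\theta\in\Omega_0\}$. For $j\ge1$, let $\mathcal F_j=\{\sigma_\theta-\sigma_{\theta^-}:\theta\in\Omega_j\}$, where $\theta^-$ is a point of $\Omega_{j-1}$ nearest to $\theta$.

For $f\in\mathcal F_j$, let $f^\circ$ equal $f$ on the cubes that meet one of its defining hyperplanes, and $0$ elsewhere. Then $f-f^\circ$ is a polynomial of degree at most $k$ on each cube. There are $O(K^{D-1})$ retained cubes, and by exactness their total $\nu$-mass is $O(1/K)$. On them the defining affine functions are $O(1/K)$, and for $j\ge1$ they differ by $O(2^{-j}/K)$. So $|f^\circ|\lesssim2^{-j}K^{-k}$, and

$$
\sum_{i\in I}\big(\nu_if^\circ(v_i)\big)^2\le\frac2{N'}\int|f^\circ|^2d\nu\lesssim\frac{4^{-j}K^{-2k-1}}{N'} .
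$$

Apply Theorem A.1 to two families of vectors:

- the vectors $(\nu_if^\circ(v_i))_{i\in I}$ with $f\in\mathcal F_j$, with threshold $j+1$;
- the vectors $(\nu_iv_i^\alpha\mathbf 1_Q(v_i))_{i\in I}$, for all dyadic cubes $Q$ of side $1/K$ and all $|\alpha|\le k$, with threshold $0$.

The sum in its hypothesis is $O(K^D)$, so the theorem applies if $C_0$ is large. After possibly changing the sign of $\epsilon$, at least $N'/8$ of its coordinates equal $-1$. The measure $\nu'=\nu+\sum_{i\in I}\epsilon_i\nu_i\delta_{v_i}$ is positive and $K$-exact, and has at most $7N'/8$ atoms. For $f\in\mathcal F_j$,

$$
\Big|\int f\,d(\nu'-\nu)\Big|=\Big|\int f^\circ d(\nu'-\nu)\Big|\lesssim(j+1)2^{-j}(N')^{-1/2}K^{-k-1/2}.
$$

Each $\sigma_\theta$ with $\theta\in\Omega_j$ is a sum of one function from each of $\mathcal F_0,\dots,\mathcal F_j$. The union of the nets is dense, so (A.1) follows.

*Iteration.* Start from a $K$-exact measure, with $K\ge N$ so large that its error is at most $N^{-\kappa}$. Repeat the reduction until fewer than $C_0K^D$ atoms remain. The errors are dominated by a geometric series with sum $O(K^{-D/2-k-1/2})=O(K^{-D\kappa})$. Then halve $K$ and repeat. Stop after treating the largest $K$ with $C_0K^D\le N$. The final measure has at most $N$ atoms, and the total error is $O(N^{-\kappa})$. ∎
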